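\documentclass[reqno, 12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\Po}{\operatorname{Po}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathbf{e}}

\title[Circular Scan Statistics and the Eta Function]{The Lower Tail of the Circular Continuous Scan Statistic and Dedekind's Eta Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{62E20, 60D05, 60F10, 60F15, 11F20}
\keywords{Scan statistics, Multiple coverage, Small deviations, Dedekind eta function, Law of the iterated logarithm}

\begin{document}

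\begin{abstract}
Let $P_c(k;N,w)$ be the probability that some arc of length $w$ contains at least $k$ of $N$ independent uniform points on a circle of length one. Its complement is a multiple coverage probability, positive exactly when $L=k-Nw>1$. We prove that
\[
1-P_c(k;N,w)=\frac{(\sin\theta/\theta)^N}{|\tau-w|\,|\eta(\tau)|^2}\;e^{O(y^2/M)}
\]
whenever $y/M$ is below an absolute constant. Here $\theta=\pi/L$, $M=N\sin^2\theta$, $\eta$ is Dedekind's function, $\tau$ is an explicit point of the upper half-plane, and $y$ is its height on the modular surface. For almost every fixed $w$ and each $\delta>0$, the relative error tends to zero throughout the range $1+\delta\le L=o(\sqrt N)$. For every fixed $w$ we also find the limiting null distribution of the scan statistic, its small deviation constant, and a Chung-type law of the iterated logarithm. The constant is $\pi^2/6$ for irrational $w$ and $(1-q^{-2})\pi^2/6$ for a reduced fraction $w=p/q$.
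\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\dots$ be independent uniform points on a circle of length one, and let $S_N(w)$ be the largest number of the points $X_1,\dots,X_N$ in an arc of length $w\in(0,1)$. For $2\le k\le N$ we write $P_c(k;N,w)=\mathbb P(S_N(w)\ge k)$, and $P(k;N,w)$ for the corresponding probability on the unit interval, as in \cite{GNW,Yuan}. The count in an arc has average $Nw$, and $1-P_c(k;N,w)$ is positive exactly when
\[
L=k-Nw>1 .
\]
We assume this throughout.

Passing to complementary arcs turns $1-P_c(k;N,w)$ into the probability that $N$ random arcs of length $1-w$ cover the circle $m=N+1-k$ times \cite{Stevens,GN}. These arcs have total length $m+L-1$. The lower tail of the scan statistic therefore describes coverings with little length to spare.

This tail is hard to reach because all windows are constrained at once. Approximations that treat clusters as rare do not apply, and exact formulae express a very small probability as a sum with heavy cancellation.

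Exact results on the circle begin with Stevens \cite{Stevens}, who treated $k=N$. Ajne \cite{Ajne} found the exact and limiting distributions for $w=1/2$, and Cressie \cite{Cressie} proved weak convergence of the scan process for general $w$. Folding a sample into non-colliding paths, to which the theorem of \cite{KM} applies, is a classical device; see \cite{HN,GNW}. Recently Yuan \cite{Yuan} obtained single sums for $k=3$ and $k=N-1$. Their summands contain the factor $L$, and for $k=3$ they are built from pairs such as $(pw-1,\,3p-N)$. These pairs lie in the lattice generated by $(1,N)$ and $(w,k)$, which has covolume $L$. This observation is our starting point.

We show that the lower tail is governed by the conformal shape of that lattice. Put
\begin{equation}\label{par}
\begin{gathered}
\theta=\frac\pi L,\qquad M=N\sin^2\theta,\qquad
\tau=w+\frac{L}{N(1-\theta\cot\theta-i\theta)},\\
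y=y(\tau)=\max_{(a,b)\in\Z^2\setminus\{0\}}\frac{\Im\tau}{|b\tau-a|^2}\ \ge\ \frac{\sqrt3}2 ,
\end{gathered}
\end{equation}
and, with $\eta(\tau)=e^{\pi i\tau/12}\prod_{r\ge1}(1-e^{2\pi ir\tau})$,
\begin{equation}\label{A}
\mathcal A(k;N,w)=\frac{1}{|\tau-w|\,|\eta(\tau)|^2}\left(\frac{\sin\theta}{\theta}\right)^{N}.
\end{equation}
Our main result, Theorem~\ref{main}, states that $1-P_c=\mathcal A\,e^{O(y^2/M)}$ whenever $y\le cM$, with absolute constants. The upper bound needs no such condition. The formula can be accurate even in small samples: $1-P_c(4;10,1/5)\approx0.05244$, while $\mathcal A\approx0.05247$.

The condition $y\le cM$ is a real restriction. As $N\to\infty$ with $L$ fixed, it excludes small fixed $k$ and windows very close to a fraction with small denominator. We treat fixed rational windows separately. For every fixed $w$ we then obtain the limiting distribution of $(S_N(w)-Nw)/\sqrt N$ as an explicit series, and we prove that almost surely
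\[
\liminf_{N\to\infty}\sqrt{\frac{\log\log N}{N}}\,\bigl(S_N(w)-Nw\bigr)=
\begin{cases}\pi/\sqrt6,& w\text{ irrational},\\[2pt]
\pi\sqrt{(1-q^{-2})/6},& w=p/q\text{ in lowest terms}.\end{cases}
\]

The closest asymptotic results come from statistical mechanics. Our folded sample is a configuration of the bead model on a twisted torus. For untwisted tori, Johnston \cite{Johnston} proved the analogues of \eqref{roots} and \eqref{D} below. His Theorem~1.4 gives asymptotics with the same sine and eta factors, at fixed density and aspect ratio. For lattice dimers, eta corrections were proved in \cite{BdT} and, on skew tori of bounded shape, in \cite{KSW}. These theorems do not cover the scan problem, where the particle density $1/L$ may tend to zero and the torus may degenerate. Both happen in the law of the iterated logarithm. We obtain the required uniformity by computing the Fourier coefficients of the logarithm of a generating function exactly.

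Section~2 folds the circle and constructs the generating function. Section~3 expands its logarithm, and Section~4 sums the leading part by Kronecker's limit formula. Section~5 extracts the coefficient that we need. Section~6 states the final formulae and derives their consequences. Constants are absolute unless a subscript indicates otherwise.

\section{Geometric Modeling and the Generating Function}

Since $P_c(k;N,w)$ is continuous in $w$, we work with a reduced fraction $w=p/q$ and pass to irrational $w$ by continuity. Let $\Lambda\subset\mathbb R\times\Z$ be the lattice generated by $\gamma_0=(1,N)$ and $(w,k)$. Choose integers with $j_0p-l_0q=1$, and put
\[
n=qk-pN=qL,\qquad n'=j_0k-l_0N .
\]
Then $\e_1=(0,n)$ and $\e_2=(1/q,n')$ form a basis of $\Lambda$, and $\gamma_0=q\e_2-j_0\e_1$. In particular $N=qn'-j_0n$.

\begin{lemma}
With $\Omega$ ranging over the $q$-element sets of solutions of $\omega^n=(-1)^{q-1}$,
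\begin{equation}\label{roots}
1-P_c(k;N,w)=\frac1L\sum_{\Omega}\Bigl(\frac1q\sum_{\omega\in\Omega}\omega\Bigr)^{N}\prod_{\omega\in\Omega}\omega^{-n'} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal C(t)$ count the sample points in $(0,t]$, extended by $\mathcal C(t+1)=\mathcal C(t)+N$. For $j\in\Z$ and $0\le t\le1/q$ put $Y_j(t)=\mathcal C(t+jw)-jk$. Then
\begin{equation}\label{Y}
Y_0(0)=0,\qquad Y_{j+q}(t)=Y_j(t)-n,\qquad Y_j(1/q)=Y_{j+j_0}(0)+n'.
\end{equation}
The arcs $(jw,jw+1/q]$, $0\le j<q$, tile the circle. Hence, up to a null event, $S_N(w)<k$ exactly when $Y_j(t)$ is strictly decreasing in $j$ for all $t$. Write each sample point as $jw+t$, and list the labels $j$ in order of increasing $t$. This gives a uniform word in $\{0,\dots,q-1\}^N$, which determines the successive values of $(Y_j)$.

A word for which $S_N(w)<k$ gives a $q$-subset $\mathcal S=\{Y_j(0)\}\ni0$ of $\Z/n\Z$ and a sequence of $N$ moves from $\mathcal S$ to $\mathcal S+n'$. Each move advances one element by one step to an empty site.

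This correspondence is a bijection. Given such a sequence, enumerate the preimage of $\mathcal S$ in $\Z$ decreasingly, with $Y_0(0)=0$, and record the labels of the moving elements modulo $q$. The final positions are $Y_{j+j_1}(0)+n'$ for some $j_1$. The total displacement is $N=qn'-j_1n$, so $j_1=j_0$ and \eqref{Y} holds. Since $\gcd(j_0,q)=1$, the relations \eqref{Y} and the recorded word determine all $Y_j(0)$. Thus the word reproduces the sequence.

Let $\mathcal N$ count these sequences without the condition $0\in\mathcal S$. By rotation,
\[
1-P_c=(q/n)\,\mathcal N q^{-N}.
\]
Define $T$ on $\mathbb C^n$ by $Tv_s=v_{s+1}$ for $0\le s<n-1$ and $Tv_{n-1}=(-1)^{q-1}v_0$. In the standard basis of $\bigwedge^q\mathbb C^n$, the derivation $H$ induced by $T$ is the adjacency matrix of the moves, and $\bigwedge^qT$ is the shift $\mathcal S\mapsto\mathcal S+1$. The sign in $T$ cancels the sign of reordering. So $\mathcal N=\operatorname{tr}\bigl(H^N(\bigwedge^qT)^{-n'}\bigr)$, and diagonalizing $T$ gives \eqref{roots}.
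\end{proof}

For $\gamma=l\e_1+j\e_2$ write $x^\gamma=x_1^lx_2^j$ and $\sg(\gamma)=(-1)^{j+(j-1)l}$. This sign is $-1$ on primitive vectors. Define a holomorphic function on $(\mathbb C^*)^2$ and its Laurent coefficients by
\begin{equation}\label{D}
D(x)=\prod_{\xi^n=x_1}\bigl(1-x_2\,\xi^{-n'}e^{\xi/q}\bigr)=\sum_{\gamma\in\Lambda}d(\gamma)x^\gamma .
\end{equation}
The coefficient of $x_2^q$ is $(-1)^q\sum_{m\ge0}\frac1{m!}\sum_\Omega(\frac1q\sum_\Omega\xi)^m\prod_\Omega\xi^{-n'}$, where $\Omega$ now ranges over $q$-sets of roots of $\xi^n=x_1$. By homogeneity, the $m$th term is a multiple of $x_1^{(m-qn')/n}$. Taking $m=N$ and $x_1=(-1)^{q-1}$ gives
\begin{equation}\label{d0}
d(\gamma_0)=-\frac{L}{N!}\,\bigl(1-P_c(k;N,w)\bigr).
\end{equation}

The expansion of $D$ near $x_2=0$ gives a finite sum, which we need for the limiting distribution. For $b\in\Z$, let $t(b)\in(0,1]$ be congruent to $bw$ modulo $1$. Put
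\begin{equation}\label{B}
\mathcal B_r=\Bigl\{(b_1,\dots,b_r)\in\Z^r:\ \sum_s b_s=0,\ \sum_s t(b_s)=1\Bigr\}.
\end{equation}

\begin{lemma}\label{finite}
Let $t_s=t(b_s)$ and $m_s=Nt_s+b_sL$, with $1/m!=0$ for $m<0$. For rational or irrational $w$,
\[
1-P_c(k;N,w)=N!\sum_{r\ge1}\frac{(-L)^{r-1}}{r!}\sum_{\mathcal B_r}\ \prod_{s=1}^r\frac{t_s^{\,m_s-1}}{m_s!}.
\]
\end{lemma}

\begin{proof}
For small $x_2$, expanding the logarithms and summing over $\xi$ gives
\[
\log D(x)=-L\sum_{\gamma=(t,m)\in\Lambda,\ t>0,\ m\ge0}\frac{t^{m-1}}{m!}\,x^\gamma .
\]
The vectors of $\Lambda$ with $0<t\le1$ are $(t(b),Nt(b)+bL)$. Exponentiate and use \eqref{d0}. Nonzero terms have $|b_s|\le N/L$. So near an irrational $w$ the same finitely many terms occur, and continuity applies.
\end{proof}

\section{Fourier Expansion of the Logarithm}

To avoid cancellation, we evaluate $D$ on a torus adapted to the desired coefficient. Section~5 requires some freedom in this choice. Fix a \emph{base point} $\gamma_*=(t_*,N_*)\in\Lambda$ with $0<t_*<L$ and $N_*>0$. In this section and the next, put
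\begin{equation}\label{base}
\begin{gathered}
\theta=\frac{\pi t_*}{L},\qquad \zeta=Re^{i\theta}=\frac{\pi N_*}{L}(\cot\theta+i),\qquad M=N_*\sin^2\theta,\\
\Phi(\gamma_*)=N_*-N_*\log R .
\end{gathered}
\end{equation}
For $\gamma_*=\gamma_0$ these values of $\theta$ and $M$ agree with \eqref{par}. For $\gamma=(t,m)\in\Lambda$ put
\[
z(\gamma)=t\zeta-m,\qquad f_\gamma(\phi)=t\zeta(e^{i\phi}-1)-im\phi .
\]
Since $\Lambda$ has covolume $L$,
\begin{equation}\label{comm}
t\Im\zeta-m\theta=\pi(tN_*-mt_*)/L\in\pi\Z .
\end{equation}
Given a unitary character $\chi$ of $\Lambda$, define $x$ by $x^\gamma=\chi(\gamma)e^{-t\zeta}\zeta^m$, and define $G$ by
\begin{equation}\label{G}
D(x)=\sg(\gamma_*)\,x^{\gamma_*}e^{\Phi(\gamma_*)}\,G(\chi).
\end{equation}
Integrals over $\chi$ are taken with respect to Haar probability measure.

\begin{lemma}\label{fourier}
Almost everywhere, $G(\chi)=\exp\bigl(-\sum_{\gamma\ne0}\psi(\gamma)\chi(\gamma)\bigr)$, where the series converges in $L^2$ and
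\[
\psi(0,m)=\frac{N_*}{m(m-1)},\qquad
\psi(t,m)=\frac{L}{\pi t}\Re\int_0^{\phi_t}e^{f_\gamma(\phi)}\,d\phi\quad(t\ne0).
\]
Here $\phi_t=\pi-\theta$ for $t>0$ and $\phi_t=-\theta$ for $t<0$.
\end{lemma}

\begin{proof}
The roots in \eqref{D} are $\xi=\zeta e^{i\phi}$ with $e^{in\phi}=\chi(\e_1)$. The corresponding factor is $1-U$, where $U=\chi(\e_2)\exp f_{\e_2}(\phi)$. We have $|U|>1$ exactly when $-2\theta<\phi<0$ modulo $2\pi$; call such roots inner.

Write $\gamma_*=l_*\e_1+q_*\e_2$, so that $2\theta=2\pi q_*/n$. If $\chi(\e_1)\ne1$, there are exactly $q_*$ inner roots, and the others have $|U|<1$. Let $\alpha\in(-\pi/n,\pi/n)$ be the mean argument of the inner roots $\xi$. Then
\[
\chi(\e_1)=-e^{in\alpha},\qquad x_1=(-1)^{q_*-1}(Re^{i\alpha})^n,\qquad
\frac1q\sum_{\rm inner}\xi=N_*\frac{\pi/n}{\sin(\pi/n)}e^{i\alpha}.
\]
Since $N_*=l_*n+q_*n'$, we get
\[
\prod_{\rm inner}(-U)=\sg(\gamma_*)\,x^{\gamma_*}(Re^{i\alpha})^{-N_*}\exp\Bigl(\frac1q\sum_{\rm inner}\xi\Bigr).
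\]
Hence $G=e^g$ with
\[
g=N_*\Bigl(\frac{\pi/n}{\sin(\pi/n)}e^{i\alpha}-i\alpha-1\Bigr)+\sum_{\rm outer}\log(1-U)+\sum_{\rm inner}\log(1-U^{-1}).
\]
Each logarithm has uniformly bounded $L^2$ norm as a function of $\chi(\e_2)$, so $g\in L^2$.

The first term has mean zero. For $m=ln\neq0$, integration in $\alpha$ shows that its coefficient at $\chi(l\e_1)=(-1)^le^{im\alpha}$ is $N_*\bigl(\frac1{1-m}+\frac1m\bigr)=-\psi(0,m)$.

The logarithms contribute only at $\gamma=l\e_1+j\e_2$ with $j\ne0$. By their power series, the coefficient there is $-\frac{n}{2\pi|j|}\int e^{f_\gamma}\,d\phi$. The integral is over $(0,2\pi-2\theta)$ if $j>0$, and over $(-2\theta,0)$ if $j<0$. By \eqref{comm}, reflection in the midpoint $\phi_t$ conjugates the integrand. Finally, $n/j=L/t$.
\end{proof}

The next estimate holds however close $\theta$ is to $0$ or $\pi$.

\begin{lemma}\label{coeff}
For every $\gamma\in\Lambda\setminus\{0\}$, with $z=z(\gamma)$,
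\begin{equation}\label{psi}
\psi(\gamma)=\frac{N_*}{|z|^2}-\frac L\pi\Im\frac{\zeta}{z^3}+O\Bigl(\frac{N_*}{|z|^4\sin^2\theta}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
For $t=0$ we have $z=-m$ and $|m|\ge2$, and the claim is the expansion of $N_*/(m(m-1))$. Let $t\ne0$, write $f=f_\gamma$, and put
\[
B=|t|R\le\frac{|z|}{\sin\theta},\qquad \rho=\frac{|z|}{2B},\qquad \Delta=\frac{B}{|z|^4}+\frac{B^2}{|z|^5}.
\]
On the interval of integration, $\theta+\phi\in[0,\pi]$, and
\[
\Re f=-B|\cos(\theta+\phi)-\cos\theta|\le-2B\sin^2(\phi/2)\le-B\phi^2/5 .
\]
For $|\phi|\le\rho$ we have $|f'|=|t\zeta e^{i\phi}-m|\ge|z|/2$. All higher derivatives have modulus $B$. Put
\[
A_1=\frac1{f'},\qquad A_2=\frac{f''}{f'^3},\qquad A_3=\frac{3f''^2}{f'^5}-\frac{f'''}{f'^4},
\]
so that $\bigl(e^f(A_1+A_2+A_3)\bigr)'=e^f(1+A_3')$. Integrate this identity over the part of the interval where $|\phi|\le\rho$. There $A_3=O(\Delta)$ and $A_3'=O(\Delta(1+1/\rho))$. That part has length at most $\min(\rho,\pi)$, so $\int e^fA_3'=O(\Delta)$.

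Suppose first that $|\phi_t|\le\rho$. At $\phi_t$ the number $\zeta e^{i\phi}$ is real, so $A_1,A_2,A_3$ are purely imaginary, while $e^f$ is real by \eqref{comm}. This endpoint contributes nothing to the real part.

Suppose next that $|\phi_t|>\rho$, and put $s=|z|\rho=|z|^2/(2B)$. For $|\phi|\ge\rho$ we have $\Re f\le-|z\phi|/10$. The boundary term at $\pm\rho$ and the remaining integral together are therefore
\[
O\bigl(|z|^{-1}(1+s^{-1})e^{-s/10}+\Delta\bigr)=O\bigl(|z|^{-1}s^{-2}+\Delta\bigr)=O(\Delta).
\]

In both cases, since $f'(0)=iz$ and $f''(0)=-t\zeta$,
\[
\Re\int_0^{\phi_t}e^f\,d\phi=-\Re(A_1+A_2)(0)+O(\Delta)=\frac{t\Im\zeta}{|z|^2}-t\Im\frac\zeta{z^3}+O(\Delta).
\]
Multiply by $L/(\pi t)$, and use $\Delta\le2B/(|z|^4\sin\theta)$ and $LR=\pi N_*/\sin\theta$.
\end{proof}

\section{Kronecker's Limit Formula and the Remainder}

The lattice $z(\Lambda)\subset\mathbb C$ has covolume $\pi N_*$. Fix a basis $\e,\e'$ of $\Lambda$ such that $\sigma=z(\e')/z(\e)$ satisfies
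\[
y:=\Im\sigma=\frac{\pi N_*}{|z(\e)|^2}\ge\frac12 ,
\]
and put $\epsilon=\sqrt{y/M}$. Write $\chi(\e)=-e^{iu}$ with $|u|<\pi$, and $\chi(\e')=e^{iv}$. For $\gamma=l\e+j\e'$, the leading term of \eqref{psi} is $y/(\pi|l+j\sigma|^2)$. Accordingly, define
\[
G_0(\chi)=\exp\Bigl(-\frac y\pi\sum_{(l,j)\ne(0,0)}\frac{e^{il(u+\pi)+ijv}}{|l+j\sigma|^2}\Bigr).
\]
This function is nonnegative and invariant under $\chi\mapsto\bar\chi$. With $Q=e^{2\pi i\sigma}$ and $V=e^{i\sigma(u+\pi)-iv}$, Kronecker's second limit formula \cite[Chapter~1]{Siegel} states that
\begin{equation}\label{kron}
G_0=e^{\pi y/6-yu^2/(2\pi)}\prod_{r\ge0}|1-Q^rV|^2\,|1-Q^{r+1}/V|^2 .
\end{equation}
Indeed, the terms with $j=0$ give the first factor. For $j\ne0$, Poisson summation in $l$ turns the $j$th row of the exponent into
\[
-\frac1{|j|}\sum_{r\in\Z}\exp\bigl(ijv-ij(u+\pi+2\pi r)\Re\sigma-|j|\,y\,|u+\pi+2\pi r|\bigr),
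\]
and summing over $j$ gives the product.

By Jacobi's triple product identity,
\[
\prod_{r\ge0}(1-Q^rV)(1-Q^{r+1}/V)(1-Q^{r+1})=\sum_{r\in\Z}(-1)^rQ^{r(r-1)/2}V^r .
\]
Parseval's identity in $v$ now gives
\[
\frac1{2\pi}\int_0^{2\pi}G_0\,dv=|\eta(\sigma)|^{-2}\sum_{r\in\Z}e^{-y(u+2\pi r)^2/(2\pi)},
\]
and therefore
\begin{equation}\label{I}
I:=\int G_0\,d\chi=\frac1{\sqrt{2y}\,|\eta(\sigma)|^2}\asymp y^{-1/2}e^{\pi y/6}.
\end{equation}
Let $\langle\cdot\rangle$ denote expectation under $G_0\,d\chi/I$. Under this measure, $u$ is a centered Gaussian variable of variance $\pi/y$, reduced modulo $2\pi$. The reduction does not increase its absolute value, and
\begin{equation}\label{gauss}
\langle e^{ilu}\rangle=e^{-\pi l^2/(2y)}\qquad(l\in\Z).
\end{equation}

\begin{lemma}\label{rem}
Almost everywhere $G=G_0e^{E}$, where $E$ has the following properties.

\textup{(a)} $E=iE_1+O(y\epsilon^2)$, where $E_1$ is real, $E_1(\bar\chi)=-E_1(\chi)$, and $E_1=O(y\epsilon|u|+\epsilon)$.

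\textup{(b)} If $\epsilon\le1$, there are a real number $\beta=O(y\epsilon^2)$ and an integer $\nu=O(y\epsilon)$ such that
\[
E=\beta+i\nu u+O(y\epsilon u^2+|u|+\epsilon).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{fourier} and \ref{coeff}, the Fourier coefficient of $E$ at $l\e+j\e'$ is the sum of two real terms. The cubic term is odd in $(l,j)$ and is $O(y\epsilon|l+j\sigma|^{-3})$. The quartic term is $O(y\epsilon^2|l+j\sigma|^{-4})$. Both are absolutely summable. Let $iE_1$ be the series formed by the cubic terms.

We have $\sum_{j\ne0}\sum_l|l+j\sigma|^{-a}=O(y^{1-a})$ for $a=3,4$. So the cubic terms with $j\ne0$ contribute $O(\epsilon)$, and the quartic terms with $j\ne0$ contribute $O(\epsilon^2)$.

The cubic terms with $j=0$ sum to a real constant of size $O(y\epsilon)$ times
\[
\sum_{l\ne0}\frac{(-1)^le^{ilu}}{l^3}=\frac{i(u^3-\pi^2u)}6 .
\]
The quartic terms with $j=0$ sum to a function of $u$ with $C^2$ norm $O(y\epsilon^2)$. Its value at $0$ is real and its derivative there is imaginary. This proves (a). For (b), expand the terms with $j=0$ to first order at $u=0$, and round the coefficient of $iu$ toward zero.
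\end{proof}

\section{Coefficient Extraction}

Regard $\Phi$ as a function of a real base point. Differentiating \eqref{base} gives $\nabla\Phi=(\Re\zeta,-\log R)$. Taking Fourier coefficients in \eqref{G}, we obtain, for every $\gamma\in\Lambda$,
\begin{equation}\label{extract}
|d(\gamma)|=e^{\Phi(\gamma_*)+\nabla\Phi(\gamma_*)\cdot(\gamma-\gamma_*)}\;I\;\bigl|\bigl\langle e^{E}\,\overline{\chi(\gamma-\gamma_*)}\bigr\rangle\bigr| .
\end{equation}

First take $\gamma_*=\gamma_0$, and let $\e$ minimize $|z|$ on $\Lambda\setminus\{0\}$. Then $R=N\theta/\sin\theta$ and
\[
\frac{z(w,k)}{z(1,N)}=w+\frac L{N-\zeta}=\tau,\qquad \Im\tau=\frac{\pi N|\tau-w|^2}{L^2}.
\]
Thus $\sigma$ and $\tau$ are equivalent under $SL_2(\Z)$, and $y=y(\tau)$. The function $\sqrt{\Im\tau}\,|\eta(\tau)|^2$ is invariant under this group, so
\begin{equation}\label{AI}
\mathcal A=\frac{\sqrt{2\pi N}}{L}\;I\left(\frac{\sin\theta}\theta\right)^N .
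\end{equation}
By \eqref{d0}, \eqref{extract} and Stirling's formula,
\[
1-P_c=\mathcal A\,e^{O(1/N)}\,|\langle e^E\rangle| .
\]
Note that $1/N=O(y\epsilon^2)$. Lemma~\ref{rem}(a) now gives, for all parameters,
\begin{equation}\label{upper}
1-P_c\le\mathcal A\,e^{Cy\epsilon^2}.
\end{equation}

Next we prove the lower bound
\begin{equation}\label{lower}
1-P_c\ge\mathcal A\,e^{-Cy\epsilon^2}
\end{equation}
when $\epsilon$ is below a small absolute constant. If $y\epsilon^2\le1$, then oddness of $E_1$ and the bound $\langle u^2\rangle\le\pi/y$ give
\[
\langle e^E\rangle=\langle\cos E_1\rangle+O(y\epsilon^2)=1+O(y\epsilon^2).
\]
So \eqref{lower} holds when $y\epsilon^2\le c_1$, for some absolute $c_1>0$.

Suppose now that $y\epsilon^2>c_1$. Then $y^{-1/2}=O(\epsilon)$, and $y\epsilon\ge1$ for small $\epsilon$. The phase $\nu u$ can cause cancellation, and we compensate by moving the base point.

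Write $\e=(t,m)$ and $\gamma_j=\gamma_0+j\e$ for real $|j|\le J=\lceil Ky\epsilon\rceil$, where $K\ge1$ is an absolute constant chosen below. A subscript $j$ refers to the base point $\gamma_j$, with the same basis $\e,\e'$. In particular $z_j=t\zeta_j-m$ and $\Phi_j=\Phi(\gamma_j)$. Differentiating \eqref{base} in $j$ gives
\[
N_j'=m,\qquad(\log\sin\theta_j)'=\frac{t\Re\zeta_j}{N_j},\qquad
\zeta_j'=-\frac{\zeta_j\bar z_j}{N_j},\qquad
\Phi_j''=-\frac{|z_j|^2}{N_j}=-\frac\pi{y_j}.
\]
Both $|m|$ and $|t\zeta_j|$ are at most $|z_j|/\sin\theta_j$. So the logarithmic derivatives of $N_j$, $\sin\theta_j$ and $|z_j|$ are bounded in modulus by
\[
\frac{|z_j|}{N_j\sin\theta_j}=\frac{\sqrt\pi\,\epsilon_j}{y_j}.
\]
If $K\epsilon^2$ is small, a continuity argument shows that these three quantities change only by factors $1+O(K\epsilon^2)$ on $|j|\le J$. The same then holds for $y_j$ and $\epsilon_j$. In particular, Sections~3 and~4 apply to $\gamma_j$ for every integer $|j|\le J$.

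Put $\ell_j=j+\nu_j$. For integers $l$ and $|j|\le J$, equation \eqref{extract} reads
\begin{equation}\label{tilt}
|d(\gamma_l)|=e^{\Phi_j+(l-j)\Phi_j'+\beta_j}\,I_j\,\Theta_j(l),
\end{equation}
where, uniformly in $l$,
\begin{equation}\label{Theta}
\Theta_j(l)=\bigl|\bigl\langle e^{-i(l-\ell_j)u+O(y\epsilon u^2+|u|+\epsilon)}\bigr\rangle_j\bigr|=e^{-\pi(l-\ell_j)^2/(2y_j)}+O(\epsilon).
\end{equation}
Here we used Lemma~\ref{rem}(b), \eqref{gauss}, the Gaussian domination of $|u|$, and $y^{-1/2}=O(\epsilon)$.

Once $K\epsilon^2$ is small, $|\nu_j|\le C_1y\epsilon$ with $C_1\ge1$ independent of $K$. Take $K=C_1$. Then $\ell_{-J}\le0\le\ell_J$, so $\ell_j\le0\le\ell_{j+1}$ for some integer $j\in[-J,J)$. Comparing \eqref{tilt} for $j$ and $j+1$ gives
\[
\Theta_j(\ell_{j+1})\,\Theta_{j+1}(\ell_j)=\Theta_j(\ell_j)\,\Theta_{j+1}(\ell_{j+1})\,e^{(\ell_{j+1}-\ell_j)(\Phi_{j+1}'-\Phi_j')}.
\]
The right side is $1+O(\epsilon)$, because $\ell_{j+1}-\ell_j=O(y\epsilon)$ and $\Phi''=O(1/y)$. Since $\Theta_{j+1}\le1+O(\epsilon)$, it follows that $\Theta_j(\ell_{j+1})\ge1-O(\epsilon)$. As $0$ lies between $\ell_j$ and $\ell_{j+1}$, equation \eqref{Theta} gives $\Theta_j(0)\ge1/2$.

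Finally, concavity gives $\Phi_j-j\Phi_j'\ge\Phi_0$. Also $\beta_j=O(y\epsilon^2)$ and $y_j=y+O(y\epsilon^2)$. Therefore \eqref{tilt} with $l=0$ and \eqref{I} yield $|d(\gamma_0)|\ge e^{\Phi_0}I\,e^{-Cy\epsilon^2}$. Constant factors are absorbed because $y\epsilon^2>c_1$. By \eqref{d0} and \eqref{AI}, this proves \eqref{lower}.

\section{Asymptotic Probability Distributions}

The constants in \eqref{upper} and \eqref{lower} do not depend on the denominator of $w$, and $P_c$, $\mathcal A$, $y$ and $M$ are continuous in $w$. Since $y\epsilon^2=y^2/M$, we have proved our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $2\le k\le N$ and $0<w<(k-1)/N$, and use the notation \eqref{par} and \eqref{A}. Then
\[
1-P_c(k;N,w)\le\mathcal A(k;N,w)\,e^{Cy^2/M}.
\]
If $y\le cM$, then also
\[
1-P_c(k;N,w)\ge\mathcal A(k;N,w)\,e^{-Cy^2/M}.
\]
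\end{theorem}

To interpret the condition, fix $\delta>0$ and let $L\ge1+\delta$. For $\gamma=b(w,k)-a(1,N)$ we have $z(\gamma)=(bw-a)(\zeta-N)-bL$. Moreover $\Im\zeta=\pi N/L$, $|\zeta-N|=O_\delta(N/L)$ and $\sin\theta\asymp_\delta1/L$. Since $\sqrt{\pi M/y}=\sin\theta\,\min_{\gamma\ne0}|z(\gamma)|$, we get
\begin{equation}\label{size}
M\asymp_\delta\frac N{L^2},\qquad
\sqrt{\frac My}\asymp_\delta\min_{(a,b)\ne(0,0)}\Bigl(|b|+|bw-a|\frac N{L^2}\Bigr).
\end{equation}
Also, by Theorem~\ref{main}, \eqref{I} and \eqref{AI},
\begin{equation}\label{log}
\log(1-P_c)=N\log\frac{\sin\theta}\theta+o(N/L^2)\qquad\text{if }y/M\to0 .
\end{equation}

\begin{corollary}
\textup{(a)} Fix $\delta>0$ and $w$ with $|bw-a|\ge c_wb^{-2}$ for some $c_w>0$ and all integers $a$ and $b\ge1$. This holds for almost every $w$. Then, for $1+\delta\le L=o(\sqrt N)$,
\[
1-P_c(k;N,w)=\mathcal A(k;N,w)\bigl(1+O_{w,\delta}\bigl((L^2/N)^{1/3}\bigr)\bigr).
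\]
If $w$ is badly approximable, the relative error is $O_{w,\delta}(L^2/N)$.

\textup{(b)} Fix $L>1$, and let $m\to\infty$ with $m=o(N)$. The probability that $N$ equal random arcs of total length $m+L-1$ cover the circle $m$ times is $\bigl(\frac L\pi\sin\frac\pi L+o(1)\bigr)^N$.

\textup{(c)} Fix $L>1$, and let $k\to\infty$ with $k^2=o(N)$ and $w=(k-L)/N$. Then on the interval, $1-P(k;N,w)=\bigl(\frac L\pi\sin\frac\pi L+o(1)\bigr)^N$.
\end{corollary}

\begin{proof}
In (a), \eqref{size} gives $y=O_{w,\delta}(M^{1/3})$. If $|bw-a|\ge c_w/b$, it gives $y=O_{w,\delta}(1)$. In (b), $w=1-(m+L-1)/N$, so \eqref{size} gives $y/M\to0$ and \eqref{log} applies. For (c), place the unit interval in a circle of length $1+w$. This shows that
\[
1-P_c(k;N,w)\le1-P(k;N,w)\le(1+w)^N\bigl(1-P_c(k;N,\tfrac w{1+w})\bigr).
\]
Since $Nw^2\to0$ and $Nw\to\infty$, \eqref{size} and \eqref{log} give the same rate on both sides.
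\end{proof}

For example, when the arcs in (b) have one circumference to spare, the rate is $2/\pi$. For a fixed rational window, $y/M$ does not tend to zero, and we return to \eqref{roots}.

\begin{theorem}\label{rational}
Let $w=p/q$ be in lowest terms. There is $c_q>0$ such that, for $1<L\le\sqrt N$,
\[
1-P_c(k;N,w)=q\left(\frac{\sin\theta}{q\sin(\theta/q)}\right)^N\bigl(1+O_q(e^{-c_qN/L^2})\bigr).
\]
\end{theorem}

\begin{proof}
Since $n$ divides $N-qn'$, the terms of \eqref{roots} are unchanged when $\Omega$ is rotated by an $n$th root of unity. So the $n$ sets of consecutive roots contribute equally. Evaluating the one symmetric about $1$ gives the main term.

In general $|\sum_\Omega\omega|^2=q^2-\Sigma(\Omega)$, where $\Sigma(\Omega)$ is the sum of $|\omega-\omega'|^2$ over unordered pairs. Let $\Sigma_0=O_q(n^{-2})$ be its value for consecutive roots. Let $s$ be the length of the shortest run of roots containing $\Omega$. We claim that $\Sigma(\Omega)-\Sigma_0\ge c_q's^2/n^2$ for $s>q$.

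For large $s$ this holds because two elements are at least $(s-1)/2$ steps apart. For bounded $s$ and large $n$ it follows by Taylor expansion. In the finitely many remaining cases we only need $\Sigma(\Omega)>\Sigma_0$. This holds because a set maximizing $|\sum\omega|$ consists of $q$ roots nearest to the direction of its sum, and so is consecutive.

There are at most $ns^q$ sets with a given $s$. The relative error is therefore at most $\sum_{s>q}s^q\exp(-c_q''Ns^2/n^2)$, and $n=qL$.
\end{proof}

Define $\kappa(w)=\pi^2/6$ for irrational $w$, and $\kappa(p/q)=(1-q^{-2})\pi^2/6$ for reduced fractions. For fixed irrational $w$, \eqref{size} shows that $y/M\to0$ when $L\ge2$ and $N/L^2\to\infty$. Thus \eqref{log} and Theorem~\ref{rational} give, for every fixed $w$,
\begin{equation}\label{moderate}
\log\bigl(1-P_c(k;N,w)\bigr)\sim-\kappa(w)\frac N{L^2}\qquad\text{as }L\to\infty,\ L=o(\sqrt N).
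\end{equation}

We turn to the limiting distribution. By Donsker's theorem, $(S_N(w)-Nw)/\sqrt N$ converges in law to $\max_t(\mathbb B(t+w)-\mathbb B(t))$, where $\mathbb B$ is a Brownian bridge extended with period one. Let $F_w$ be the distribution function of this maximum.

\begin{theorem}\label{limit}
For $0<w<1$ and $h>0$, with $t_s=t(b_s)$ and $\mathcal B_r$ as in \eqref{B},
\begin{equation}\label{series}
F_w(h)=\sum_{r\ge1}\frac1{r!}\Bigl(-\frac h{\sqrt{2\pi}}\Bigr)^{r-1}\sum_{\mathcal B_r}\ \prod_{s=1}^r t_s^{-3/2}\,e^{-b_s^2h^2/(2t_s)},
\end{equation}
and the series converges absolutely. If $y=y(w+ih^2/\pi)$ satisfies $h^2y\le c$, then
\begin{equation}\label{small}
F_w(h)=\frac{\pi\,e^{-\pi^2/(6h^2)}}{h^2\,|\eta(w+ih^2/\pi)|^2}\;e^{O(h^2y^2)}.
\end{equation}
For every fixed $w$, $h^2\log F_w(h)\to-\kappa(w)$ as $h\to0$. For irrational $w$, the function $h\,e^{\pi^2/(6h^2)}F_w(h)$ stays bounded as $h\to0$ if and only if $w$ is badly approximable.
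\end{theorem}

\begin{proof}
Take $k=\lceil Nw+h\sqrt N\rceil$ and write $\Po(m;\mu)=e^{-\mu}\mu^m/m!$. Lemma~\ref{finite} becomes
\[
1-P_c=\frac1{L\Po(N;N)}\sum_{r\ge1}\frac{(-1)^{r-1}}{r!}\sum_{\mathcal B_r}\ \prod_{s=1}^r\frac{L\Po(Nt_s+b_sL;\,Nt_s)}{t_s}.
\]
By Stirling's formula, the $s$th factor tends to $h(2\pi)^{-1/2}t_s^{-3/2}e^{-b_s^2h^2/(2t_s)}$.

We also have $\Po(m;\mu)\le C\mu|m-\mu|^{-3}$. This is immediate for $\mu\le1$. For $\mu\ge1$ it follows from the Stirling bound
\[
\Po(m;\mu)\le C(m+1)^{-1/2}e^{-(m-\mu)^2/(2m+2\mu)}.
\]
Hence the $s$th factor is $O_h((1+|b_s|)^{-3})$, locally uniformly in $h$. Dominated convergence gives \eqref{series} at continuity points of $F_w$. The series is continuous in $h$, so \eqref{series} holds everywhere.

In the same limit, $\tau\to w+ih^2/\pi$, $M\to\pi^2/h^2$ and $(\sin\theta/\theta)^N\to e^{-\pi^2/(6h^2)}$. So Theorem~\ref{main} gives \eqref{small}. For $w=p/q$, Theorem~\ref{rational} gives $F_w(h)\sim q\,e^{-\kappa(w)/h^2}$ as $h\to0$.

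For irrational $w$, the definition of $y$ shows that $h^2y\to0$. Then \eqref{small} and \eqref{I} give
\[
h\,e^{\pi^2/(6h^2)}F_w(h)\asymp y^{-1/2}e^{(\pi/6+o(1))y}.
\]
This proves the logarithmic limit. The last assertion follows from
\[
\sup_{s>0}\frac{s}{|b(w+is)-a|^2}=\frac1{2b|bw-a|}\qquad(b\ge1),
\]
where the supremum is attained at $s=|bw-a|/b$.
\end{proof}

For $w=1/2$, the series \eqref{series} reduces to Ajne's limit law \cite{Ajne}. Our last result is the counterpart, for the scan statistic, of Mogul'skii's law for the Kolmogorov statistic \cite{Mog}.

\begin{theorem}
For every fixed $w\in(0,1)$, almost surely,
\[
\liminf_{N\to\infty}\sqrt{\frac{\log\log N}N}\,\bigl(S_N(w)-Nw\bigr)=\sqrt{\kappa(w)} .
\]
\end{theorem}

\begin{proof}
We combine \eqref{moderate} with the usual blocking argument. Put $Z_N=S_N(w)-Nw$, $a_N=\sqrt{N/\log\log N}$ and $\kappa=\kappa(w)$. The statistic $Z$ is subadditive under union of samples. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} gives $\mathbb P(Z_N>x)\le2e^{-x^2/(2N)}$ for $x>0$. By \eqref{moderate}, for fixed $\lambda>0$,
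\[
\mathbb P(Z_N\le\lambda a_N)=(\log N)^{-\kappa/\lambda^2+o(1)} .
\]

Let $\lambda<\lambda'<\sqrt\kappa$ and $n_j=\lfloor\exp(j/\log^2j)\rfloor$, so that $n_{j+1}-n_j=o(a_{n_j}^2)$. Condition on the first $N\in[n_j,n_{j+1})$ with $Z_N\le\lambda a_N$, if there is one. For large $j$, the remaining points of the block raise $Z$ by at most $(\lambda'-\lambda)a_{n_{j+1}}$ with probability at least $1/2$. Such an $N$ therefore exists with probability at most
\[
2\,\mathbb P(Z_{n_{j+1}}\le\lambda'a_{n_{j+1}})=j^{-\kappa/\lambda'^2+o(1)}.
\]
This is summable, so the lower limit is at least $\sqrt\kappa$.

Now let $\lambda>\sqrt\kappa$ and $n_j=j^j$. Let $Z_j'$ be the statistic of the points with indices in $(n_{j-1},n_j]$. The events $Z_j'\le\lambda a_{n_j}$ are independent and have probabilities $j^{-\kappa/\lambda^2+o(1)}$, so infinitely many occur almost surely. Also, almost surely for large $j$,
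\[
Z_{n_{j-1}}\le2\sqrt{n_{j-1}\log j}=o(a_{n_j}).
\]
Since $Z_{n_j}\le Z_{n_{j-1}}+Z_j'$, the lower limit is at most $\lambda$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ajne} B.~Ajne, \emph{A simple test for uniformity of a circular distribution}, Biometrika \textbf{55} (1968), 343--354.

\bibitem{BdT} C.~Boutillier and B.~de Tili\`ere, \emph{Loop statistics in the toroidal honeycomb dimer model}, Ann. Probab. \textbf{37} (2009), 1747--1777.

\bibitem{Cressie} N.~Cressie, \emph{On some properties of the scan statistic on the circle and the line}, J. Appl. Probab. \textbf{14} (1977), 272--283.

\bibitem{GN} J.~Glaz and J.~Naus, \emph{Multiple coverage of the line}, Ann. Probab. \textbf{7} (1979), 900--906.

\bibitem{GNW} J.~Glaz, J.~Naus and S.~Wallenstein, \emph{Scan Statistics}, Springer, New York, 2001.

\bibitem{HN} R.~J. Huntington and J.~I. Naus, \emph{A simpler expression for $k$th nearest neighbor coincidence probabilities}, Ann. Probab. \textbf{3} (1975), 894--896.

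\bibitem{Johnston} S.~G.~G. Johnston, \emph{Continuous Kasteleyn theory for the bead model}, arXiv:2207.13538.

\bibitem{KM} S.~Karlin and J.~McGregor, \emph{Coincidence probabilities}, Pacific J. Math. \textbf{9} (1959), 1141--1164.

\bibitem{KSW} R.~W. Kenyon, N.~Sun and D.~B. Wilson, \emph{On the asymptotics of dimers on tori}, Probab. Theory Related Fields \textbf{166} (2016), 971--1023.

\bibitem{Massart} P.~Massart, \emph{The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality}, Ann. Probab. \textbf{18} (1990), 1269--1283.

\bibitem{Mog} A.~A. Mogul'skii, \emph{On the law of the iterated logarithm in Chung's form for functional spaces}, Theory Probab. Appl. \textbf{24} (1979), 405--413.

\bibitem{Siegel} C.~L. Siegel, \emph{Advanced Analytic Number Theory}, Tata Institute of Fundamental Research, Bombay, 1980.

\bibitem{Stevens} W.~L. Stevens, \emph{Solution to a geometrical problem in probability}, Ann. Eugenics \textbf{9} (1939), 315--320.

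\bibitem{Yuan} H.~Yuan, \emph{Exact closed-form formulae for linear and circular continuous scan statistics: $P_c(N-1;N,w)$, $P_c(3;N,w)$, and $P(3;N,w)$}, arXiv:2604.25360.

\end{thebibliography}

\end{document}
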